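\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal Rates for Biomarker Combinations in Multicenter Studies with Centers of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multicenter biomarker studies may enroll few patients at each of many centers, and centers can differ both in the distribution of the biomarkers and in how risk depends on them. We ask how accurately the best linear combination can be estimated from $m$ centers of $k$ patients when the centers share only its coefficients. Each center has its own unknown increasing link, of smoothness $\alpha\ge1$, and its own unknown biomarker density, of mean-square smoothness $\beta\ge0$. With $n=mk$, we prove that the minimax error has order
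\[
n^{-1/2}+(nk)^{-\frac{\alpha+\beta}{2\alpha+2\beta+1}}+\big(n^{2\beta+1}k^{\alpha+2\beta}\big)^{-\frac1{4\beta+3}}
\]
for all $m\ge1$ and $k\ge2$, up to a power of $\log n$ in the last term only. The loss in AUC, in sampled and new centers alike, has the order of the squared error. Root-$n$ estimation is possible if and only if $m=O(k^{2\alpha+2\beta-1})$. Direct maximization of the center-adjusted AUC is rate optimal under minimal smoothness, and an estimator based on corrected close pairs attains the rate in general.

\textbf{Short title:} Optimal rates for multicenter biomarker combinations
\end{abstract}

\section{Introduction}

A biomarker study can grow by adding centers or by adding patients to its existing centers. These choices are not equivalent. Each added center brings its own patient population and its own relationship between biomarkers and risk. If these center effects are left unspecified, every center contributes unknown functions, and a small center says little about them. It is then unclear how much a large study made of small centers can reveal.

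Motivated by a study of acute kidney injury, Meisner, Parikh and Kerr~\cite{mpk} proposed fitting a linear combination by maximizing a smoothed center-adjusted AUC. Their consistency theorem needs no risk model. It gives no rate, however, and it requires the center sizes to grow faster than the square of the number of centers. Their simulations include 500 centers of 20 patients, far outside that regime. They identify very small centers as a subject for further research, and they give no guarantee for an unsampled center.

We study these questions when one linear combination is optimal in every center, and the center effects are restricted only by bounds and smoothness. We determine the best attainable accuracy for every number and size of centers and every degree of smoothness. There are three regimes. Above an explicit center size, the center effects do not change the root-$n$ rate. Below it, accuracy depends on the sum of the two smoothness orders. When centers are smaller still and links are much smoother than densities, a third rate takes over. The upper and lower bounds match up to constants in the first two regimes and up to logarithms in the third.

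\section{Background}

Let $D\in\{0,1\}$ be the outcome and $X\in\mathbb R^p$, $p\ge2$, the biomarkers. Coefficient vectors lie in the unit sphere $\Theta$.

\subsection{Center-adjusted AUC}

Write $AUC_c(\theta)$ for the probability that $\theta^\top X$ is larger for a case than for an independent control from center $c$. The center-adjusted AUC, $aAUC(\theta)$, averages $AUC_c(\theta)$ over the population of centers, weighting each by its share of the cases~\cite{janes}.

\subsection{Biomarker combinations}

When risk is an increasing function of $\theta_0^\top X$, that score has the largest AUC among all functions of $X$~\cite{mcintosh}. This justifies maximizing the empirical AUC when the link is unknown~\cite{pepe}. With one center, the maximizer is Han's maximum rank correlation estimator~\cite{han}, which converges at the root-$n$ rate~\cite{sherman}. With two patients per center, it is Manski's conditional maximum score estimator~\cite{manski}, a cube-root estimator~\cite{kim}. Smoothing can improve the latter rate. Horowitz~\cite{horowitz} found the limits of this improvement in a cross-sectional model whose error law may depend on the covariates. His bounds do not cover independent patients who share a link.

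Center effects are incidental parameters in the sense of Neyman and Scott~\cite{neyman}. With a known link, center-specific intercepts and two observations per center, Chamberlain~\cite{chamberlain} showed that the logistic link is exceptional in permitting root-$n$ estimation. Bias corrections are available for growing centers with finite-dimensional effects~\cite{hahn,dhaene}. Here the effects are functions, and we seek bounds that apply to every estimator.

\subsection{Close pairs and unknown designs}

Comparing subjects with nearly equal covariates is the pairwise-difference principle~\cite{honore}. Fine-scale projection kernels, and the random-sign construction behind our second lower bound, come from Robins and colleagues~\cite{robins08,robins09}. For the error variance in a single nonparametric regression, Dobriban et al.~\cite{dobriban} and Aronow and Lopatto~\cite{aronow} recently corrected close pairs by local polynomials. The latter authors proved that the resulting rate is optimal, up to a factor $e^{C\sqrt{\log n}}$, when the design density has no smoothness. Our third lower bound uses three ideas found in their proof: writing an interpolant as a sum of products, absorbing a signed correction into a prior, and reweighting that prior to cancel a normalizing constant.

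Those papers do not determine the rate for designs of intermediate smoothness. In the multicenter problem we obtain it for every degree of smoothness, measured in mean square over centers. We combine the two corrections above in a statistic whose remaining bias has a term quadratic in the roughness of the density. We then show that rare, large perturbations of the density make this term unavoidable.

\section{Methods}

We observe $k\ge2$ patients in each of $m\ge1$ centers, and put $n=mk$. In center $c$,
\begin{equation}\label{model}
X\sim f_c,\qquad P(D=1\mid X)=g_c(\theta_0^\top X),
\end{equation}
where $\theta_0\in\Theta$, the density $f_c$ and the increasing link $g_c$ are unknown. The biomarkers lie in the unit ball. Section~\ref{theory} specifies the smoothness orders $\alpha\ge1$ of $g_c$ and $\beta\ge0$ of $f_c$, and a bound $L$. Define $d=\lceil\alpha\rceil-1$ and $\rho=\rho_1+\rho_2+\rho_3$, where
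\[
\rho_1=n^{-1/2},\qquad
\rho_2=(nk)^{-\frac{\alpha+\beta}{2\alpha+2\beta+1}},\qquad
\rho_3=\big(n^{2\beta+1}k^{\alpha+2\beta}\big)^{-\frac1{4\beta+3}}.
\]

\subsection{Direct maximization}

Suppose center $c$ has $a_c$ cases and $b_c$ controls. Retain the centers with $a_cb_c>0$, and give them weights $\hat w_c\propto a_c$ that sum to one. The unpenalized estimator of~\cite{mpk}, with a common nonrandom bandwidth $h_0\ge0$, is any maximizer $\tilde\theta\in\Theta$ of
\[
aR_n(\theta)=\sum_c\frac{\hat w_c}{a_cb_c}\sum_{i\text{ case}}\ \sum_{j\text{ control}}\Phi\{\theta^\top(X_i^c-X_j^c)/h_0\}.
\]
Here $\Phi$ is the standard normal distribution function, and $\Phi(t/0)$ means $1(t>0)$.

\subsection{Corrected close pairs}

Two patients from one center with the same true score have the same risk. We therefore seek a direction such that, among patients with nearly equal scores, outcome differences are uncorrelated with biomarker differences.

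Fix a candidate $\theta$ and let $U=\theta^\top X$. Divide $[-1,1]$ into $k$ equal \emph{windows}, and each window into $\lceil N_0n\rho^2\rceil$ equal \emph{cells} of width $h$. The constant $N_0\ge2$ is chosen in Appendix B. Let $\Pi$ be the orthogonal projection in $L^2[-1,1]$ onto functions that are polynomials of degree at most $d+\lceil\beta\rceil$ on each cell. If $\beta=0$, use degree zero instead. Let $K$ be the kernel of $\Pi$. In each center, proceed as follows.
\begin{enumerate}
\item Form disjoint sets $I,I'$ of $k'=\max\{1,\lfloor k/(d+3)\rfloor\}$ patients each. The others are \emph{pilot} patients.
\item Call a window \emph{usable} if it contains the scores of $d+1$ pilot patients that are pairwise at least $\tau/k$ apart, where $\tau^{-1}=2^{p+3}(d+1)L$. On a usable window set $\omega=1$, and let $\hat g$ be the polynomial of degree at most $d$ interpolating the outcomes of the first such set, in lexicographic order of patient labels. Elsewhere set $\omega=\hat g=0$. If $k<d+3$, instead set $\omega=1$ and $\hat g=0$ everywhere.
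\item Compute
\[
S_c(\theta)=\frac1{k'^2}\sum_{i\in I,\,j\in I'}\omega(U_i)K(U_i,U_j)\{D_i-\hat g(U_i)-D_j+\hat g(U_j)\}(X_i-X_j).
\]
\end{enumerate}

Split the centers into $2p+1$ nearly equal groups, and average $S_c(\theta)$ within each group. Fix a maximal $\rho$-separated subset $\mathcal N$ of $\Theta$, and compute $\tilde\theta$ with $h_0=0$. The estimator $\hat\theta$ minimizes the median of the norms of the group averages over $\{\theta\in\mathcal N:\|\theta-\tilde\theta\|\le1/2\}$.

If $m<2p+1$, we form the $S_c$ after dividing each center into $2p+1$ equal parts, discarding any remainder and treating the parts as centers. This changes $\rho$ by a bounded factor. If $n$ is too small for these steps to be carried out, we set $\hat\theta=\tilde\theta$.

\subsection{Theoretical results}\label{theory}

Let $\|\cdot\|_{H^\beta}$ be the $L^2$ Sobolev norm, with $H^0=L^2$. We use the following conditions.
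\begin{enumerate}
\item[(A1)] The pairs $(f_c,g_c)$ are drawn independently from an unknown population of centers. Given these pairs, patients are independent and follow (\ref{model}).
\item[(A2)] Each $f_c$ is supported in the unit ball and bounded by $L$, and $E\|f_c\|_{H^\beta(\mathbb R^p)}^2\le L^2$.
\item[(A3)] Each $g_c$ maps $[-2,2]$ into $[1/L,1-1/L]$. Its derivatives up to order $d$ are bounded by $L$. For $t>t'$,
\[
g_c(t)-g_c(t')\ge(t-t')/L,\qquad |g_c^{(d)}(t)-g_c^{(d)}(t')|\le L(t-t')^{\alpha-d}.
\]
\end{enumerate}
The dependence between $f_c$ and $g_c$ is arbitrary, so center can confound the association between biomarkers and outcome. The densities need not be bounded below. When $\beta=0$, the Sobolev condition follows from boundedness.

\begin{theorem}\label{main}
Fix $p\ge2$, $\alpha\ge1$, $\beta\ge0$ and $L\ge L_0(p,\alpha,\beta)$, where $L_0$ is sufficiently large. The following hold for all $m\ge1$ and $k\ge2$, with constants independent of $m$ and $k$.

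(a) For each $\eta>0$ there is a $C_\eta$ such that, under (A1)--(A3),
\[
P(\|\hat\theta-\theta_0\|>C_\eta\rho)\le\eta.
\]

(b) There is a $C$ such that, for every estimator $\check\theta$, some distribution satisfying (A1)--(A3) has
\[
P\left[\|\check\theta-\theta_0\|\ge\frac1C\left\{\rho_1+\rho_2+\frac{\rho_3}{(1+\log n)^{C}}\right\}\right]\ge\frac14.
\]
\end{theorem}

\begin{theorem}\label{direct}
Under (A1)--(A3), for each $\eta>0$ there is a $C_\eta$ such that, for all $m\ge1$, $k\ge2$ and $h_0\ge0$,
\[
P\big[\|\tilde\theta-\theta_0\|>C_\eta\{n^{-1/2}+(nk)^{-1/3}+h_0\}\big]\le\eta.
\]
\end{theorem}

Appendix A proves Theorem~\ref{direct}, and Appendices B and C prove the two parts of Theorem~\ref{main}. For part (a), the average of the $S_c$ has variance of order $(nkh)^{-1}$ and bias of order $h^{\alpha+\beta}+k^{1-\alpha}h^{2\beta+1}$. Balancing the variance against the two bias terms gives $\rho_2$ and $\rho_3$.

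The main difficulty is the third lower bound. A rotation of $\theta_0$ could be hidden by a link that interpolates its effect at the observed scores, but (A1) requires the link to be drawn before the patients. We imitate such a link by correlating it with the density. The perturbed links must themselves be rotated, which requires further corrections. A geometric series of corrections produces two valid populations of centers.

\section{Results}

\subsection{Critical center size}

Put $s=\alpha+\beta$. Since
\[
\rho_2/\rho_1=(n/k^{2s})^{1/(4s+2)},\qquad \rho_3/\rho_1=(n/k^{2s+2\beta})^{1/(8\beta+6)},
\]
Theorem~\ref{main} gives a threshold with no logarithmic gap.

\begin{corollary}
Along any sequence of studies, an estimator with error $O_p(n^{-1/2})$ uniformly under (A1)--(A3) exists if and only if $m=O(k^{2s-1})$, that is, $k\gtrsim n^{1/(2s)}$.
\end{corollary}

In econometric terms, this is the exact panel length required for root-$n$ estimation in a binary choice panel with unit-specific error and covariate distributions satisfying our conditions. No bias correction can lower it.

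\subsection{Small centers}

Table~\ref{tab} gives the rates for $k=n^\kappa$. The third regime exists only when $\alpha>\beta+1$, and it ends at
\[
\kappa_0=\frac{\alpha-\beta-1}{2s(\alpha-1)+\beta}.
\]
When $\alpha\le\beta+1$, put $\kappa_0=0$. In that case $\rho_3\le\rho_2$, and Theorem~\ref{main} is sharp up to constants for all $m$ and $k$.

\begin{table}[ht]
\centering
\caption{The minimax error is $n^{-e}$, up to a power of $\log n$ in the last row.}\label{tab}
\medskip
\begin{tabular}{ll}\hline
Center size $k=n^\kappa$ & Exponent $e$\\\hline
$1/(2s)\le\kappa\le1$ & $1/2$\\
$\kappa_0\le\kappa<1/(2s)$ & $s(1+\kappa)/(2s+1)$\\
$0\le\kappa<\kappa_0$ & $\{2\beta+1+(\alpha+2\beta)\kappa\}/(4\beta+3)$\\\hline
\end{tabular}
\end{table}

For bounded $k$, the exponent is $s_*/(2s_*+1)$ with $s_*=\min(\alpha+\beta,2\beta+1)$. Thus smoothness of the links beyond order $\beta+1$ does not improve the exponent when center sizes are bounded.

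Suppose $h_0\lesssim n^{-1/2}+(nk)^{-1/3}$. By Theorems~\ref{main} and~\ref{direct}, direct maximization is then rate optimal for all $m$ and $k$ when $(\alpha,\beta)=(1,0)$, and for all $(\alpha,\beta)$ when $k\gtrsim m$. It is consistent with two patients per center. This choice of bandwidth depends on the size of the whole study, whereas the choice in~\cite{mpk} has order $k^{-1/3}$.

\subsection{Performance in new centers}

By Lemma~\ref{curv} in Appendix A, every center in the population satisfies
\[
AUC_c(\theta_0)-AUC_c(\theta)\asymp\|\theta-\theta_0\|^2.
\]
Consequently, with probability at least $1-\eta$, the fitted score $\hat\theta^\top X$ is within $C_\eta\rho^2$ of the best possible AUC simultaneously in all centers, including those that were not sampled. The square of the bound in Theorem~\ref{main}(b) is, up to a constant, a lower bound for the loss in aAUC of any fitted linear combination.

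\section{Discussion}

We have determined how the number and size of centers limit the development of a biomarker combination when center effects are nonparametric. The guarantee for new centers rests on the common direction in (\ref{model}). We do not treat centers whose optimal directions differ, or the variance penalty of~\cite{mpk}.

The dimension is fixed. The estimator $\hat\theta$ uses $\alpha$, $\beta$ and $L$ and requires a grid search, and we have not studied its finite-sample behavior numerically. The exact logarithmic factor in the third regime remains open.

The third lower bound uses the mean-square form of (A2), which permits occasional rough densities. We do not claim it for densities confined to a fixed H\"older ball of order $\beta$. The proofs of the upper bound and of the first two lower bounds do apply to such a ball. The critical center size, and the entire rate when $\alpha\le\beta+1$, are therefore the same under either definition of smoothness.

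\section*{Appendix A}

Constants $C$, and those implicit in $\lesssim$, depend only on $p,\alpha,\beta,L$ and may change between occurrences. Every one- or two-dimensional orthogonal projection of $X\sim f_c$ has density at most $2^pL$.

\begin{lemma}\label{curv}
If $f_c\le L$ is supported in the unit ball and $g_c$ satisfies (A3), then $AUC_c(\theta_0)-AUC_c(\theta)\asymp\|\theta-\theta_0\|^2$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Let $r=\|\theta-\theta_0\|>0$, and let $X,X'$ be independent with density $f_c$. Put $V=X-X'$ and $G=g_c(\theta_0^\top X)-g_c(\theta_0^\top X')$. The prevalence $\pi_c$ lies in $[1/L,1-1/L]$. Exchanging $X$ and $X'$ gives
\[
\pi_c(1-\pi_c)\{AUC_c(\theta_0)-AUC_c(\theta)\}=E\{G\,1(\theta_0^\top V>0>\theta^\top V)\}.
\]
On this event $G\asymp\theta_0^\top V\le2r$, and the event has probability $O(r)$. This gives the upper bound.

For the lower bound, choose orthonormal $e_1,e_2$ and $t\in[0,1]$ with $\theta_0=te_1+re_2/2$ and $\theta=te_1-re_2/2$. Let $y=r\tau_0/4$, with $\tau_0\le1$. Partitioning $[-1,1]$ into $\lceil2/y\rceil$ intervals and applying Cauchy--Schwarz gives $P(|e_1^\top V|\le y)\ge y/3$. Also $P(|e_1^\top V|\le y,\,|e_2^\top V|<\tau_0)\le Cy\tau_0$. For a small constant $\tau_0$, symmetry yields
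\[
P(|e_1^\top V|\le y,\ e_2^\top V\ge\tau_0)\ge y/12.
\]
On this event $\theta_0^\top V\ge y$ and $\theta^\top V<0$, which proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{direct}]
Condition on the $(f_c,g_c)$ and on all outcomes. The biomarker vectors are then independent, with densities at most $L^2$.

The function $o(t)=\Phi(t)-1(t>0)$ is odd away from zero. In the notation of Lemma~\ref{curv}, smoothing therefore changes $AUC_c(\theta)$ by $E\{G\,o(\theta^\top V/h_0)\}/\{2\pi_c(1-\pi_c)\}$. Since $|G|\le L(|\theta^\top V|+2r)$, this change is $O\{h_0(h_0+r)\}$. Hence
\begin{equation}\label{drift}
E\{aR_n(\theta_0)-aR_n(\theta)\}\ge r^2/C-Ch_0(h_0+r).
\end{equation}

Let $Z(\theta)$ be $aR_n(\theta)-aR_n(\theta_0)$ minus its mean. We claim that
\begin{equation}\label{modulus}
E\sup_{\|\theta-\theta_0\|\le r}|Z(\theta)|\lesssim r\sigma_1+r^{1/2}\sigma_2,
\end{equation}
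where $\sigma_1^2=\sum_c\hat w_c^2(a_c^{-1}+b_c^{-1})$ and $\sigma_2^2=\sum_c\hat w_c^2/(a_cb_c)$. The function $\Phi(t/h_0)$ is a mixture of the functions $1(t>y)$. It thus suffices to prove (\ref{modulus}), uniformly in $y$, for the kernel
\[
1\{\theta^\top(x-x')>y\}-1\{\theta_0^\top(x-x')>y\}.
\]

Apply the two-sample Hoeffding decomposition in each center. The first-order projections vanish at $\theta_0$ and are $C$-Lipschitz in $\theta$, because a slab has probability at most $C$ times its width. Hoeffding's inequality and Dudley's entropy bound show that they contribute $O(r\sigma_1)$.

Symmetrizing the cases and then the controls bounds the degenerate part by a Rademacher chaos of order two. The expected supremum of such a chaos, if it vanishes at one index, is at most $C\int_0^\infty\log N(t)\,dt$, where $N(t)$ is the Euclidean covering number of its coefficient arrays~\cite[Chapter 5]{pena}. Our kernels are dominated by $1\{|\theta_0^\top(x-x')-y|\le2r\}$. Let $F$ be the Euclidean norm of the corresponding weighted array, so that $EF^2\lesssim r\sigma_2^2$. Halfspaces form a VC class, so $N(tF)\le(C/t)^C$ for $t\le1$. The entropy integral is $O(F)$, which proves (\ref{modulus}).

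Put $\bar\rho=n^{-1/2}+(nk)^{-1/3}+h_0$. Apply (\ref{drift}), (\ref{modulus}) and Markov's inequality on the shells with radii $2^jt\bar\rho$. For large $t$, the conditional probability that $\|\tilde\theta-\theta_0\|>t\bar\rho$ is at most
\[
C\{\sigma_1n^{1/2}t^{-1}+\sigma_2(nk)^{1/2}t^{-3/2}\}.
\]
Finally, given only the centers, $a_c1(b_c>0)$ has mean at least $k/L^2$ and variance $O(k)$. Its sum over $c$ is therefore at least $n/(2L^2)$, except with probability $O(1/n)$. The binomial bound $E\{1(b_c>0)/b_c\}\le2L/k$ now gives $\sigma_1^2=O_p(1/n)$ and $\sigma_2^2=O_p\{1/(nk)\}$, uniformly. Bounded $n$ is covered by increasing $C_\eta$.
\end{proof}

\section*{Appendix B}

Fix $\theta$ with $r=\|\theta-\theta_0\|\le1$. Write $\theta_0=\theta\cos t+v\sin t$, where $v\perp\theta$ is a unit vector and $\sin t\ge r/2$. Put $B=h^{\alpha+\beta}+k^{1-\alpha}h^{2\beta+1}$.

\begin{lemma}\label{moments}
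Condition on $(f_c,g_c)=(f,g)$, and let $N_f=\|f\|_{H^\beta}$. With constants independent of $N_0$,
\begin{align*}
\|ES_c(\theta)\|&\le Cr+CB(1+N_f^2),\\
v^\top ES_c(\theta)&\ge r/C-Cr\{kh+1(\beta>0)h^\beta N_f\}-CB(1+N_f^2),\\
E\|S_c(\theta)-ES_c(\theta)\|^2&\le C/(k^2h).
\end{align*}
\end{lemma}

\begin{proof}
Write $u=\theta^\top x$ and $z=v^\top x$. Let $b$ be the density of $U$, and put $[\phi](u)=b(u)E\{\phi(X)\mid U=u\}$ and $a=[x]$. Since $K$ is symmetric and $\omega$ is constant on cells,
\begin{align}
\mathcal T(\phi)&:=\iint\omega(u)K(u,u')\{\phi(x)-\phi(x')\}(x-x')f(x)f(x')\,dx\,dx'\notag\\
&=2\int\omega\,\{[\phi x]\,\Pi b-[\phi]\,\Pi a\}\,du.\label{T}
\end{align}
We have $|K|\le C/h$ within cells and $K=0$ across cells. Each window thus contributes to $\|\mathcal T(\phi)\|$ at most $C/k$ times the largest within-cell oscillation of $\phi$.

\emph{Variance.} The separation of the nodes gives $|\hat g|\le C$. Given the pilot data, $S_c$ is a two-sample U-statistic whose kernel has second moment $O(1/h)$ and bounded first-order projections. Its variance is $O\{1/k+1/(k^2h)\}$. Its conditional mean is $\mathcal T\{g(\theta_0^\top x)-\hat g(u)\}$. Replacing one pilot patient affects at most two windows and changes this mean by $O(1/k)$. By the Efron--Stein inequality, the conditional mean has variance $O(1/k)$. Since $kh\le2$, the third assertion follows.

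\emph{Decomposition of the mean.} Condition on the pilot biomarkers, and put $\Delta(x)=g(\theta_0^\top x)-g(u)$, so that $|\Delta|\le Lr$. Let $e$ be $g$ minus its interpolant at the selected scores, and let $\tilde\Delta$ interpolate the values of $\Delta$ at the selected patients. When $k<d+3$, take $e=g$ and $\tilde\Delta=0$. The conditional mean of $S_c$ is
\[
\mathcal T(e)+\mathcal T(\Delta)-\mathcal T(\tilde\Delta).
\]
Here $\|\mathcal T(\Delta)\|\le Cr$. Also $|\tilde\Delta'|\le Ckr$, so $\|\mathcal T(\tilde\Delta)\|\le Ckhr$.

\emph{Bias.} Subtracting a Taylor polynomial from $g$ before interpolating shows that $e$ has Lipschitz constant $O(k^{1-\alpha})$ on each window with $\omega=1$. For $\beta=0$, this already gives $\|\mathcal T(e)\|\le CB$.

For $\beta>0$, let $\Pi'$ project onto cellwise polynomials of degree at most $\lceil\beta\rceil$. Then
\begin{equation}\label{approx}
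\|a-\Pi'a\|_2+\|b-\Pi'b\|_2\le Ch^\beta N_f.
\end{equation}
Indeed, $a$ and $b$ have $H^\beta(\mathbb R)$ norms $O(N_f)$, by Cauchy--Schwarz in the bounded coordinates orthogonal to $\theta$. Splitting at frequency $1/h$, and applying Taylor's formula to the low-frequency part, gives (\ref{approx}). The same bound follows for $a^\perp=a-\Pi a$ and $b^\perp=b-\Pi b$. By (\ref{T}),
\[
\mathcal T(e)=2\int\omega\,e\,(a^\perp\Pi b-b^\perp\Pi a).
\]
On each cell write $e=\text{constant}+P+O(h^\alpha)$, where $\deg P\le d$ and $|P|\le Chk^{1-\alpha}$. The constant contributes zero. The remainder contributes $O(h^{\alpha+\beta}N_f)$, because $\Pi a$ and $\Pi b$ are bounded. Since $\omega P\,\Pi'b$ is in the range of $\Pi$,
\[
\Big\|\int\omega Pa^\perp\Pi b\Big\|=\Big\|\int\omega Pa^\perp(\Pi b-\Pi'b)\Big\|\le Ck^{1-\alpha}h^{2\beta+1}N_f^2.
\]
The term with $a$ and $b$ exchanged is treated in the same way. Thus $\|\mathcal T(e)\|\le CB(1+N_f^2)$, which proves the first assertion.

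\emph{Signal.} Regard $\Delta$ as the function $g(u\cos t+z\sin t)-g(u)$. By (A3),
\begin{equation}\label{mono}
\{\Delta(u,z)-\Delta(u,z')\}(z-z')\ge r(z-z')^2/(2L).
\end{equation}
Also, any function $0\le\phi\le2^pL$ on $\mathbb R$ satisfies
\begin{equation}\label{spread}
\iint(z-z')^2\phi(z)\phi(z')\,dz\,dz'\gtrsim\Big(\int\phi\Big)^4.
\end{equation}

If $\beta>0$, replacing $\Pi$ by the identity in (\ref{T}) changes $\mathcal T(\Delta)$ by $O(rh^\beta N_f)$. Apply (\ref{mono}), and apply (\ref{spread}) to the density of $(U,v^\top X)$ at each $u$. This gives
\[
v^\top\mathcal T(\Delta)\ge\frac rC\int\omega b^4-Crh^\beta N_f.
\]
If $\beta=0$, then $K=1/h$ within cells. For $u,u'$ in one cell,
\[
|\Delta(u,z')-\Delta(u',z')|\le Chr^{\min(\alpha-1,1)}\le C(hk^{1-\alpha}+khr).
\]
Applying (\ref{mono}), and (\ref{spread}) to the density averaged over each cell, now gives
\[
v^\top\mathcal T(\Delta)\ge\frac rC\int\omega(\Pi b)^4-C(B+khr).
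\]

Call a window $W$ \emph{heavy} if its probability $\mu(W)$ is at least $1/(2k)$. Heavy windows have total probability at least $1/2$. By Jensen's inequality, the integral of either $b^4$ or $(\Pi b)^4$ over a heavy window is at least $\mu(W)/64$.

It remains to show that a heavy window is usable with probability at least $1/C$ when $k\ge d+3$. Removing the $\tau/k$-neighborhoods of any $d$ points leaves probability at least $1/(4k)$ in the window. Hence each of $d+1$ successive batches of $k'$ pilot patients supplies a further node with conditional probability at least $1-e^{-k'/(4k)}\ge1/C$. Averaging over the pilot biomarkers proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
We may assume that $n$ exceeds a constant depending on $\eta$. The choice of cells gives
\[
kh\le2/N_0,\qquad h\le(nk\rho^2)^{-1},\qquad (nkh)^{-1}\le N_0\rho^2.
\]
Since $(nk\rho_2^2)^{-(\alpha+\beta)}=\rho_2$ and $k^{1-\alpha}(nk\rho_3^2)^{-(2\beta+1)}=\rho_3$, we have $B\le\rho$. Also $h\to0$ and $\rho\to0$ as $n\to\infty$, uniformly in $k$. Fix $N_0$ large enough that the term $Crkh$ in Lemma~\ref{moments} is at most a quarter of the leading term $r/C$.

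With probability at least $1-\eta/3$, the average of $\|f_c\|_{H^\beta}^2$ in every group is at most $3(2p+1)L^2/\eta$. Condition on such centers. The group averages $\bar S(\theta)$ are then independent. For $r\le1$, each has variance $O(\rho^2)$ and satisfies
\[
r/C_1-C_\eta\rho\le\|E\bar S(\theta)\|\le C_1r+C_\eta\rho.
\]

Let $M$ be large. If $M\rho\le r\le1$, Chebyshev's inequality gives $P\{\|\bar S(\theta)\|\le r/(4C_1)\}\le C(\rho/r)^2$. The median is at most $r/(4C_1)$ only if this occurs in $p+1$ groups, which has probability at most $C(\rho/r)^{2p+2}$. At most $C(r/\rho)^p$ points of $\mathcal N$ lie within distance $r$ of $\theta_0$. Summing over dyadic shells shows that the median exceeds $M\rho/(4C_1)$ at all net points with $M\rho\le r\le1$, except with probability $O(M^{-2})$.

At a net point within $\rho$ of $\theta_0$, the median is below this level, except with probability $O(M^{-2})$. By Theorem~\ref{direct}, $\|\tilde\theta-\theta_0\|\le1/4$ with probability at least $1-\eta/3$. On that event the search includes this net point and includes only points with $r\le1$. Taking $M$ large enough completes the proof.
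\end{proof}

\section*{Appendix C}

This appendix proves Theorem~\ref{main}(b), one term at a time. Its constants do not depend on $L$, and $L_0$ is chosen large enough to accommodate the constructions.

Let $u=x_1$, $z=x_2$ and $g_0(t)=1/2+t/8$. Fix a smooth density $f_0$, supported in the unit ball and even in $z$. Risks have the form $g(u)$ under hypothesis 0 and $g(u+\delta z)$ under hypothesis 1, with $\delta\le1/4$. After rescaling the argument of the link, the two hypotheses have unit coefficient vectors at least $\delta/2$ apart. If the laws of the data are within total variation $1/2$, every estimator has error at least $\delta/4$ with probability at least $1/4$ under one of them.

We use the Hellinger distance, $H^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$. It bounds total variation. Its square is jointly convex, subadditive over products, and at most $\int(p_1-p_0)^2/p_0$. All risks below lie in $[1/4,3/4]$.

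Taking $(f_c,g_c)=(f_0,g_0)$ gives $H^2\le Cn\delta^2$, and hence the bound $\rho_1/C$. This also settles bounded $n$. We need to treat $\rho_2$ or $\rho_3$ only when it is at least $\rho_1$.

\subsection*{The second term}

Let $h=\tau_1(nk)^{-1/(2\alpha+2\beta+1)}$ for a small constant $\tau_1$. Then $\rho_2\ge\rho_1$ implies $kh\le\tau_1$. Choose a smooth $\phi$ supported in $[-1,1]$ with $\sum_j\phi(t-j)^2=1$. Let $W(u)=\sum_j\pm\phi(u/h-j)$, with independent fair signs, and let $\widetilde W$ be an independent copy. Put
\[
a=h^\beta/4,\qquad \epsilon=\tau_2h^\alpha,\qquad\delta=8a\epsilon,
\]
where $\tau_2$ is another small constant. Under both hypotheses a center has density $f_0(x)\{1+azW(u)\}$. Its link is $g_0+\epsilon W$ under hypothesis 0 and $g_0+\epsilon\widetilde W$ under hypothesis 1. Conditions (A2) and (A3) hold by scaling.

The first coordinates $u_1,\dots,u_k$ have the same law under both hypotheses and are independent of the signs. Condition on them, and join two patients when their first coordinates are within $4h$. Different connected components involve different signs, so their remaining data are independent.

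For a component of size $r$, let $\mathcal A=\prod_i\{1+az_iW(u_i)\}$, and let $\mathcal B_\iota$ be the product of the Bernoulli probabilities under hypothesis $\iota$. Relative to the conditional law under $f_0$, the component has density $p_\iota=E(\mathcal A\mathcal B_\iota)\ge8^{-r}$. Moreover,
\[
p_0-p_1=\operatorname{Cov}(\mathcal A,\mathcal B_0)-E\mathcal A\,(E\mathcal B_1-E\mathcal B_0).
\]
For $r=1$ this equals $\pm(a\epsilon z-\delta z/8)=0$. In general it is at most $C^r\delta$ in absolute value. Indeed, $\mathcal A$ and $\mathcal B_0$ are within $C^ra$ and $Cr\epsilon$ of nonrandom quantities, and the links have bounded slopes.

The expected number of components of size $r$ is at most $k(Ckh)^{r-1}$. For the whole study, therefore,
\[
H^2\le m\sum_{r\ge2}k(Ckh)^{r-1}C^r\delta^2\le Cnkh^{2\alpha+2\beta+1}\le1/4
\]
when $\tau_1$ is small. Since $\delta\asymp\rho_2$, the second bound follows.

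\subsection*{The third term}

Assume that $n$ is large. Set $\ell=\lceil\log n\rceil$, $q=\lceil\alpha+\beta\rceil$, $A=q+7$, and
\[
w=\frac{\ell^{-A-2}}k,\quad T=n\rho_3^2\in[1,n],\quad\epsilon=\frac{w^\alpha}{100},\quad\lambda=\frac{w^{2\beta}}{2\ell},\quad\delta=\frac{\epsilon\lambda}{T^{2\beta+1}}.
\]
Then $\delta/w\le1/(2\ell)$ and
\begin{equation}\label{delta}
\delta=\rho_3\,\ell^{-(A+2)(\alpha+2\beta)-1}/200.
\end{equation}

\emph{Step 1: local perturbations.} We use local coordinates $y=(v,z)$, with $v=u/w-j$, on the block $\mathcal Y=(-3,3)\times[-1,1]$. A function has \emph{frequency} $\xi$ if its partial derivatives of order $l$ are bounded by $\xi^l$ for $0\le l\le q$. By Leibniz's rule, frequencies add under multiplication.

For $0\le b\le\ell$, let $\mathcal G_b$ consist of the smooth functions supported in $|v|\le1+b/\ell$ whose derivatives of orders $0,\dots,q+1$ are bounded by one. These sets are convex, symmetric and increasing in $b$.

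A \emph{state} is a tuple $\sigma=(b,\xi,\varphi,\gamma)$. Here $b$ is its level, $\gamma\in\mathcal G_b$, and $\varphi(v,z)\in[0,1]$ is smooth, has frequency $\xi$, and equals one for $|v|\ge3$. The only state of level zero is $\sigma_*=(0,1,1,0)$. All other states have $\xi\ge2$.

Fix a smooth $\psi\ge0$ supported in $[-1,1]$ with $\sum_j\psi(v-j)=1$. A state multiplies the density by $\varphi$. Under the two hypotheses it adds to the risk
\[
R^0_\sigma(y)=\epsilon\gamma(v),\qquad R^1_\sigma(y)=\epsilon\gamma(v+\delta z/w)+\delta z\psi(v)/8.
\]
The difference $\Delta_\sigma=R^1_\sigma-R^0_\sigma$ is supported in $|v|\le1+(b+\frac12)/\ell$. Since $\epsilon\le w$, it and its derivatives up to order $q$ are bounded by $C\delta$.

For $\mathbf y=(y_1,\dots,y_r)\in\mathcal Y^r$, write $\varphi(\mathbf y)=\prod_i\varphi(y_i)$, and let $R_\sigma^\iota(\mathbf y)$ be the vector of the values $R_\sigma^\iota(y_i)$. Put $T_r=T\ell^{-Ar}$. Call $\mathbf y$ \emph{crowded} if
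\[
\prod_{i\ne l}\frac{16}{|v_l-v_i|}>T_r\quad\text{for some }l.
\]
Markov's inequality with exponent $1-1/\ell$, together with $T^{1/\ell}\le e$, shows that the crowded vectors $(v_1,\dots,v_r)$ have Lebesgue measure at most
\begin{equation}\label{crowd}
(C\ell^{A+1})^r/T.
\end{equation}

\begin{lemma}\label{kernel}
For each state $\sigma=(b,\xi,\varphi,\gamma)$ with $b<\ell$, there is a discrete signed measure $\mathcal K(\sigma,\cdot)$ on states $\sigma'=(b+1,\xi',\varphi',\gamma')$ with the following properties.
\begin{enumerate}
\item[(i)] $\int\xi'^{\,2\beta}\,|\mathcal K|(\sigma,d\sigma')\le\lambda\xi^{2\beta}$.
\item[(ii)] Its marginal on $(\xi',\varphi')$ is zero.
\item[(iii)] For $1\le r\le\ell$, $\mathbf y\in\mathcal Y^r$, and every polynomial $P$ on $\mathbb R^r$ of degree at most $\ell$,
\[
\int\varphi'(\mathbf y)P\{R^0_{\sigma'}(\mathbf y)\}\,\mathcal K(\sigma,d\sigma')=\varphi(\mathbf y)\sum_{l=1}^re_l\,\Delta_\sigma(y_l)\,\partial_lP\{R^0_\sigma(\mathbf y)\}.
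\]
Here $e_l=e_l(\mathbf y)\in[0,1]$, and all $e_l$ equal one unless $\mathbf y$ is crowded.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Interpolation.} Choose a smooth even $\vartheta\ge0$, supported in $4\le|t|\le16$, with $\sum_{s\ge0}\vartheta(2^st)=1$ for $0<|t|\le8$. Put $J_s(t)=\vartheta(2^st)/t$. Let $\zeta$ be a smooth cutoff equal to one for $|v|\le1+(b+\frac12)/\ell$ and zero for $|v|\ge1+(b+1)/\ell$, with derivatives up to order $q+1$ bounded by $C\ell^{q+1}$. For $1\le j\le\ell$, define the truncated Lagrange interpolant
\[
\Gamma_j(v;y_1,\dots,y_j)=\zeta(v)\sum_{l=1}^j\Delta_\sigma(y_l)\sum_{\mathbf s}\prod_{i\ne l}(v-v_i)J_{s_i}(v_l-v_i).
\]
The inner sum is over nonnegative integers $(s_i)_{i\ne l}$ with $2^{\sum s_i}\le T_j$, and it has at most $(3\ell)^j$ terms. The function $\Gamma_j$ is symmetric in $y_1,\dots,y_j$. At $v=v_l$ it equals $\Delta_\sigma(y_l)$ times
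\[
\sum_{\mathbf s}\prod_{i\ne l}\vartheta\{2^{s_i}(v_l-v_i)\}\in[0,1].
\]
This factor is one whenever $\prod_{i\ne l}16/|v_l-v_i|\le T_j$.

\emph{Separation of variables.} Since $J_s(t)=2^sJ_0(2^st)$, its sine series on $[-16,16]$ has coefficients $c_{s,\omega}$ that decay faster than any power of $\omega/2^s$, uniformly in $s$. Therefore
\[
\sum_\omega|c_{s,\omega}|(1+\omega)^{2\beta}\le C2^{s(2\beta+1)}.
\]
Insert these series in $\Gamma_j$, and expand each $\sin\{\omega_i(v_l-v_i)\}$ and each $v-v_i$. After normalization, $\Gamma_j$ becomes a sum of multiples of products $\bar\gamma(v)\prod_ia_i(y_i)$. Here $\bar\gamma\in\mathcal G_{b+1}$ is $\zeta(v)$ times a power of $v$, divided by $C^j\ell^{q+1}$. Each $a_i$ has frequency $\Omega=\prod_i(1+\omega_i)$ on $\mathcal Y$.

Writing $a_i=(1+a_i)/2-(1-a_i)/2$ makes all factors $[0,1]$-valued, and multiplies the sum of the absolute coefficients by at most $2^j$. By symmetry we may average each product over the permutations $\varpi$ of its factors, and use
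\[
\frac1{j!}\sum_\varpi\prod_ia_{\varpi(i)}(y_i)=\frac{j^j}{j!}\sum_{S\subseteq\{1,\dots,j\}}(-1)^{j-|S|}\prod_i\Big\{\frac1j\sum_{l\in S}a_l(y_i)\Big\}.
\]
This costs at most another factor $(2e)^j$. We obtain a discrete signed measure $\mu_j$ on triples $(\Omega,a,\bar\gamma)$, with $0\le a\le1$ of frequency $\Omega$, such that
\[
\Gamma_j(v;y_1,\dots,y_j)=\int\bar\gamma(v)\prod_{i=1}^ja(y_i)\,d\mu_j,\qquad
\int\Omega^{2\beta}d|\mu_j|\le\delta\ell^{q+1}(C\ell)^jT_j^{2\beta+1}.
\]

\emph{Selecting the number of patients.} For $1\le j\le\ell$ there is a finitely supported signed measure $\nu_j$ on $[0,1]$ with
\[
\int t^i\,d\nu_j=1(i=j)\quad(0\le i\le\ell),\qquad\|\nu_j\|\le(2\ell^2)^j.
\]
Indeed, Markov's polynomial inequality states that $\|P'\|_\infty\le2\ell^2\|P\|_\infty$ on $[0,1]$ when $\deg P\le\ell$. It bounds the norm of the functional that extracts the coefficient of $t^j$. The Hahn--Banach and Carath\'eodory theorems then give $\nu_j$.

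Let $\chi(v)\in[0,1]$ be smooth, equal to one on $[-2,2]$, and supported in $(-3,3)$. Put $\bar\varphi=1-\chi+t\chi a$. This function is $[0,1]$-valued and has frequency $\bar\xi=C\Omega\ge2$. Let $\mu$ be the image of $\sum_{j=1}^\ell\mu_j\otimes\nu_j$ on the triples $(\bar\xi,\bar\varphi,\bar\gamma)$. Since $A=q+7$, for large $n$,
\begin{equation}\label{cost}
\int\bar\xi^{2\beta}d|\mu|\le\delta T^{2\beta+1}\ell^{q+1}\sum_{j\ge1}(C\ell^{3-A})^j\le\frac{\delta T^{2\beta+1}}{2\ell^2}=\frac{\epsilon\lambda}{2\ell^2}.
\end{equation}
For $r\le\ell$, expanding in $t$ gives
\[
\int\bar\varphi(\mathbf y)\bar\gamma(v)\,d\mu=\sum_{\emptyset\ne S\subseteq\{1,\dots,r\}}\ \prod_{i\in S}\chi(v_i)\prod_{i\notin S}\{1-\chi(v_i)\}\ \Gamma_{|S|}(v;\mathbf y_S).
\]
Take $v=v_l$. If $|v_l|>2$, this expression and $\Delta_\sigma(y_l)$ both vanish. Otherwise $\chi(v_l)=1$, and the sum is a convex combination over the sets $S$ containing $l$. Subsets of an uncrowded configuration are uncrowded, because $16/|v_l-v_i|>1$ and $T_j$ decreases in $j$. Hence
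\begin{equation}\label{interp}
\int\bar\varphi(\mathbf y)\bar\gamma(v_l)\,d\mu=e_l\Delta_\sigma(y_l),
\end{equation}
with $e_l$ as in (iii).

\emph{Definition of the kernel.} For a function $\Psi$ of the state, set
\[
\int\Psi\,d\mathcal K(\sigma,\cdot)=\frac1{2\epsilon}\sum_\pm\pm\iint\Psi\big(b+1,\ \xi\bar\xi,\ \varphi\bar\varphi,\ (1-t)\gamma\pm t\bar\gamma\big)\,d\nu_1(t)\,d\mu.
\]
These are valid states, by convexity of $\mathcal G_{b+1}$ and because either $\varphi=1$ or $\xi+\bar\xi\le\xi\bar\xi$. Bound (\ref{cost}) gives (i), and the opposite signs give (ii). For (iii), integration against $\nu_1$ takes the derivative at $t=0$. The signed sum therefore leaves
\[
\varphi(\mathbf y)\int\bar\varphi(\mathbf y)\sum_l\bar\gamma(v_l)\,\partial_lP\{R^0_\sigma(\mathbf y)\}\,d\mu,
\]
and (\ref{interp}) completes the proof.
\end{proof}

\emph{Step 2: two positive measures.} Set $\mathcal K(\sigma,\cdot)=0$ at level $\ell$. Let $\pi_*$ be the unit mass at $\sigma_*$, and define
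\[
\pi^1=\sum_{b=0}^\ell\pi_*|\mathcal K|^b,\qquad\pi^0=\pi^1+\pi^1\mathcal K.
\]
Since $\pi^1|\mathcal K|=\pi^1-\pi_*$, we have $\pi^0\ge\pi_*\ge0$. By (ii), $\pi^0$ and $\pi^1$ have the same marginal on $(b,\xi,\varphi)$. By (i), level $b$ has mass at most $\lambda^b$, and
\begin{equation}\label{mass}
\pi^\iota\{\sigma_*\}=1,\qquad\int_{\sigma\ne\sigma_*}\xi^{2\beta}\,d\pi^\iota\le2\lambda=w^{2\beta}/\ell.
\end{equation}
In particular, $V(\mathbf y)=\int\varphi(\mathbf y)\,d\pi^\iota$ lies in $[1,2]$ and does not depend on $\iota$.

\emph{Step 3: two populations of centers.} Use one block for each integer $j$ with $|j|\le1/w+3$. Given states $(\sigma_j)$, define
\[
F(x)=\prod_j\varphi_j(u/w-j,z),\qquad Z=\int f_0F,
\]
\[
f=f_0F/Z,\qquad g(t)=g_0(t)+\epsilon\sum_j\gamma_j(t/w-j).
\]
Under hypothesis $\iota$, draw the states of each center from the probability measure proportional to $Z^k\prod_j\pi^\iota(d\sigma_j)$. The link satisfies (A3). Under either hypothesis, the risk is exactly
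\[
g_0(u)+\sum_jR^\iota_{\sigma_j}(u/w-j,z).
\]

We next verify (A2). Replacing any state by $\sigma_*$ cannot decrease $Z$. Hence (\ref{mass}) implies, for every $j$ and every set $S$ of blocks,
\[
E(\xi_j^{2\beta};\,\sigma_j\ne\sigma_*)\le w^{2\beta},\qquad P(\sigma_j\ne\sigma_*\text{ for all }j\in S)\le\ell^{-|S|}.
\]
The event $Z<1/2$ requires at least $1/(Cw)$ states different from $\sigma_*$. Its probability is thus at most $2^{C/w}\ell^{-1/(Cw)}\le n^{-2}$ for large $n$.

Write $f_0(F-1)=\sum_jF_j$, where $F_j=f_0\,\psi(u/w-j)(F-1)$. The function $F_j$ is zero unless some state with index within three of $j$ differs from $\sigma_*$. Otherwise let $\Xi_j$ be the largest frequency among those states. Then $F_j$ has support of measure $O(w)$, and its derivatives of order $l\le q$ are bounded by $C(\Xi_j/w)^l$. Interpolation between $L^2$ and $H^q$ gives
\[
\|F_j\|_{H^\beta}^2\le Cw(\Xi_j/w)^{2\beta}.
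\]
The supports overlap boundedly, so $\|\sum_jF_j\|_{H^\beta}^2\le C\sum_j\|F_j\|_{H^\beta}^2$. For fractional $\beta$, this follows from the double-integral form of the norm, in which only boundedly many terms are nonzero at each pair of points. Summing over the $O(1/w)$ blocks yields $E\|f_0F\|_{H^\beta}^2\le C$.

Conditioning each population on $Z\ge1/2$ therefore makes it satisfy (A2). This changes the law of the study by at most $m/n^2\le1/n$ in total variation. It remains to compare the unconditioned populations.

\emph{Step 4: the biomarkers.} The factor $Z^k$ cancels the normalization of $f$. Let $\mathbf y_j$ list the local coordinates of a center's patients in block $j$. Under both hypotheses, the biomarkers of that center have joint density proportional to
\[
\prod_{i=1}^kf_0(x_i)\prod_jV(\mathbf y_j).
\]
Given the biomarkers, the states are independent, and $\sigma_j$ has law $\varphi(\mathbf y_j)\pi^\iota(d\sigma)/V(\mathbf y_j)$.

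A patient belongs to at most six blocks, and $V\in[1,2]$. The conditional density of one patient's biomarkers, given the others, is therefore at most $Cf_0$. Any $r$ specified patients thus have joint density at most $C^r\prod_if_0(x_i)$. Using (\ref{crowd}), we obtain for each block
\begin{equation}\label{counts}
\begin{gathered}
P(\text{at least }r\text{ patients})\le(Ckw)^r,\\
P(\text{exactly }r\text{ patients, crowded})\le(Ckw\ell^{A+1})^r/T=(C/\ell)^r/T.
\end{gathered}
\end{equation}

\emph{Step 5: the outcomes.} Condition on the biomarkers. Consider a block containing $r$ patients, with $1\le r\le\ell$, and hold fixed the contributions of all other blocks to their risks. The probability of a given outcome vector is a polynomial $P$, of degree at most $r$, in this block's contributions. Its first and second partial derivatives are bounded by one in the relevant range. Averaging over the block's state gives
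\[
p_\iota=V(\mathbf y)^{-1}\int\varphi(\mathbf y)P\{R^\iota_\sigma(\mathbf y)\}\,d\pi^\iota\ge4^{-r}.
\]
By the definition of $\pi^0$ and Lemma~\ref{kernel}(iii),
\[
V(\mathbf y)(p_1-p_0)=\int\varphi(\mathbf y)\Big[P(R^1_\sigma)-P(R^0_\sigma)-1(b<\ell)\sum_le_l\Delta_\sigma(y_l)\,\partial_lP(R^0_\sigma)\Big]d\pi^1.
\]
Taylor's formula bounds this by $C\{r^2\delta^2+r\delta\,1(\text{crowded})+\lambda^\ell\}$. The squared Hellinger distance for the block is therefore at most
\begin{equation}\label{block}
C^r\{\delta^4+\delta^2\,1(\text{crowded})+n^{-3}\},
\end{equation}
whatever the other contributions are. For $r>\ell$, we use the trivial bound 2.

Now pass from hypothesis 0 to hypothesis 1 in six stages. At each stage, change both $\pi^\iota$ and $R^\iota$ for one residue class of $j$ modulo six. The blocks in a class are disjoint. Given the states outside the class, their outcomes are independent, and the outcomes outside these blocks are unaffected. Convexity, subadditivity and the triangle inequality bound the center's conditional squared Hellinger distance by six times the sum of the block bounds.

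Average over the biomarkers using (\ref{counts}) and (\ref{block}), and sum over the $m$ centers. Since $m/w=n\ell^{A+2}$ and $(Ckw)^{\ell+1}\le n^{-3}$,
\[
H^2\le Cn\ell^{A+2}\big(\delta^4+\delta^2/T+n^{-3}\big).
\]
By (\ref{delta}), $\delta\le\rho_3\ell^{-A-2}$. Also $\rho_3\le n^{-1/3}$ and $T=n\rho_3^2$. The right side therefore tends to zero as $n\to\infty$, uniformly in $k$. The separation (\ref{delta}) gives the third lower bound, which completes the proof of Theorem~\ref{main}(b). \qed

\end{document}
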